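# The Exact Rate–Complexity Limit of Joint Transmission-Decoding Design for Spinal Codes with an Ideal Invertible Hash, and an Affine Hash That Exceeds It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast an $n$-bit Spinal code can be decoded when the transmission scheme and the decoder are designed together. We consider dithered Spinal ensembles on a fixed memoryless channel known to the receiver. For uniform inputs, let the channel have Gallager function $E_0$, cutoff rate $R_0=E_0(1)$ and capacity $C>R_0$. For $R_0<R<C$, let $\rho$ solve $E_0(\rho)=\rho R$. Forward tree search needs about $n^{1/\rho}$ operations. For an ideal invertible hash, we prove that the optimal exponent over all symbol allocations, spine lengths and decoders is exactly $\max\{1,1/(2\rho)\}$. Almost linear time is therefore possible precisely up to the rate $2E_0(1/2)$. Above that rate, we also determine the polynomial order of the least error probability for each superlinear polynomial budget. The limit is attained with a random linear symbol generator, a slightly superlogarithmic spine length, and a single rateless order that repeats tail transmission at sparse interior spines. In the same setting, the Carter–Wegman affine hash does strictly better above $2E_0(1/2)$: $\rho$ is replaced by $\rho+E_r(R)/(c-R)$, where $E_r$ is the random coding exponent and $c$ is the number of bits per symbol. On a binary symmetric channel with crossover probability $p\to0$, almost linear time then requires redundancy at most $p^{4/5+o(1)}$, compared with $p^{1/2+o(1)}$ at the cutoff rate.

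## I. Introduction

### A. Background

A Spinal encoder [2] hashes its message one segment at a time. Each intermediate hash value, called a spine, seeds a random number generator (RNG), whose outputs are sent until the receiver acknowledges the message. The code achieves capacity [3], but its decoder must search a tree, and the cost of that search limits the usable rate.

Li, Wu, Jiao, Zhang and Zhang [1] proposed designing the transmitter and the receiver jointly. They optimized the number of symbols sent from each spine and found that extra symbols should go to the last spine. They paired this *tail transmission* with a bubble decoder that reuses stored work. Their optimization assumes maximum likelihood (ML) decoding, and its transfer to a decoder of limited complexity is heuristic. This leaves a basic question: what can the best pair of transmission scheme and decoder achieve with a given amount of computation?

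### B. Literature Review

Balakrishnan *et al.* [3] showed that a gap $\delta$ to capacity is achievable in time $n^{O(1/\delta^3)}$ on the binary symmetric channel (BSC). Tail transmission was proved optimal under ML decoding in [4]. Bacinoglu [8] optimized the branching profile of random tree codes for sequential decoding with a computational limit.

The strongest classical benchmark comes from sequential decoding. The computation at one position has a Pareto tail with exponent $\rho$ [5]–[7], so the worst of $n$ positions costs about $n^{1/\rho}$. This is superlinear above $R_0$.

Searching from both ends is an old remedy for terminated convolutional codes. Kallel and Li [9] gave simulations and a heuristic argument indicating that it doubles the Pareto exponent. Shalvi, Sommer and Feder [10] match the two searches by hashing their states. The idea of doubling is due to this line of work. It does not apply directly to Spinal codes, whose receiver knows no spine except the first. The two-way Spinal codes of [11] instead add a second encoder.

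One can also exceed $R_0$, and reach capacity, by changing the code through concatenation or polarization [12], [13]. We keep the design space of [1], in which every transmitted symbol comes from one spine of a single hash chain.

We use four known tools: the parity learning algorithm of Blum, Kalai and Wasserman (BKW) [16], syndrome matching as in the decoding of linear block codes [14], a change of output measure as in [18], and the birthday bound for finding paths through a random permutation [19]. Block decoding methods were applied to windows of convolutional codes in [15].

### C. Contributions

All results concern ensemble averages for the dithered codes of Section II, on a fixed channel with $R_0<C$ that the receiver knows. The two achievability results use a random linear RNG and a spine length $v$ with $\log n\ll v\ll\log n\log\log n$.

1. **A converse for all designs (Theorem 1).** Suppose the hash is ideal and invertible, and the decoder evaluates it or its inverse at most $n^\gamma$ times, where $\gamma>1$. If $2\gamma\rho<1$, the error probability tends to one. Otherwise it is at least $n^{1-2\gamma\rho-o(1)}$. This holds for every allocation and every spine length.
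2. **A matching design (Theorem 2).** One transmission order, independent of the channel and the rate, attains this bound whenever $R\ge2E_0(1/2)$. It gives tail transmission a new role. With enough symbols, a spine can be recovered without decoding anything before it, and a search can then start there in either direction.
3. **An affine hash exceeds the limit (Theorem 3).** With the Carter–Wegman hash, the same order achieves the exponent obtained by replacing $\rho$ with $\rho+E_r(R)/(c-R)$. At every rate in $(2E_0(1/2),C)$, this simple hash thus allows polynomially faster decoding than the ideal one.

### D. Organization

Section II defines the model, and Section III proves the converse. Sections IV and V give the transmission scheme and the decoder. Section VI evaluates the resulting thresholds, and Section VII concludes. The lemmas are proved in the appendices.

## II. Preliminaries

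Logarithms are binary. The channel, the rate and the integers $k,c\ge1$ are fixed, and $n\to\infty$ through multiples of $k$.

### A. Encoding Process of Spinal Codes

A uniform $n$-bit message is split into $k$-bit segments $m_1,\dots,m_{n/k}$. The spines $s_i\in\mathbb F_2^v$ and the symbols $x_{i,j}\in\mathbb F_2^c$ are

$$
s_0=0,\qquad s_i=h(s_{i-1},m_i),\qquad x_{i,j}=G_js_i+u_{i,j}\quad(j\ge1). \tag{1}
$$

We call $i$ the *layer*. The RNG consists of independent uniform $c\times v$ binary matrices $G_j$. The dither consists of independent uniform vectors $u_{i,j}$. The hash, RNG and dither are mutually independent, independent of the message, and shared with the receiver. We study two hash families.

- **Ideal invertible hash.** The $2^k$ maps $h(\cdot,m)$ are independent uniform permutations. The decoder can learn about them only by evaluating them or their inverses.
- **Affine hash.** Identify $\mathbb F_2^v$ with the field $\mathbb F_{2^v}$ and embed the segments linearly. Then $h(s,m)=\alpha s+\beta m+\zeta$, where $\alpha\ne0$, $\beta$ and $\zeta$ are independent, uniform and public.

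*Remark 1.* Apart from the exclusion of $\alpha=0$, an event of probability $2^{-v}$, the second family is the standard pairwise independent family [17]. Pairwise independence is the property that [1]–[3] ask of the hash.

### B. Rateless Transmission

At a given time, the first $\ell_i\ge0$ symbols of each layer $i$ have been sent. The *allocation* $(\ell_i)$ is deterministic. It has *rate* $R$ if $\sum_i\ell_i=(1+o(1))n/R$.

The memoryless channel has densities $W(y|x)$ for $x\in\mathbb F_2^c$ and includes the constellation mapper. This covers the BSC and the Gaussian channel of [1]. Let $X$ be a uniform input with output $Y$, put $C=I(X;Y)$, and define

$$
E_0(\theta)=-\log\int\Big(2^{-c}\sum_xW(y|x)^{1/(1+\theta)}\Big)^{1+\theta}dy .
$$

We assume $R_0=E_0(1)<C$. Then $E_0(\theta)/\theta$ decreases strictly and continuously from $C$ to $R_0$ on $(0,1]$ [7, Sec. 5.6]. For $R_0<R<C$, define $\rho(R)\in(0,1)$ by $E_0(\rho)=\rho R$, and set

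$$
E_r(R)=\max_{0\le\theta\le1}\{E_0(\theta)-\theta R\},\qquad
\rho^*(R)=\rho(R)+\frac{E_r(R)}{c-R}. \tag{2}
$$

The maximizer lies in $(0,\rho(R))$. Since $E_0(\theta)\le c\theta$, we have $\rho<\rho^*\le2\rho$, and $\rho^*$ is continuous and strictly decreasing.

Because of the dither, the transmitted and received pairs are i.i.d. copies of $(X,Y)$. They are independent of the message, the hash and the RNG.

### C. Decoding Process of Spinal Codes

One *operation* is an evaluation of the hash, its inverse, an RNG symbol or a channel score, or an elementary step on real numbers or memory words. A budget limits the number of operations on every input. We write $P_e$ for the probability that the message is not recovered in full.

Given a bias $R'\in(R_0,C)$ and $\theta\in(0,1)$, define

$$
Q_\theta(x|y)=\frac{W(y|x)^{1/(1+\theta)}}{\sum_{x'}W(y|x')^{1/(1+\theta)}},\qquad
\phi_\theta(x,y)=R'-c-\log Q_\theta(x|y). \tag{3}
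$$

The score $\phi_\theta$ takes values in $[R'-c,\infty]$, and small scores indicate a good match. Direct substitution gives

$$
2^{-c}\sum_x2^{-\phi_\theta(x,y)}=2^{-R'}, \tag{4a}
$$

$$
\mathbb E\,2^{\theta\phi_\theta(X,Y)}=2^{\theta R'-E_0(\theta)}. \tag{4b}
$$

## III. A Lower Bound on the Error Probability

The classical bounds [5], [6] concern decoders that explore the tree from its root. The following bound also allows inverse evaluations, guessed spines, and unlimited computation that does not involve the hash.

**Theorem 1 (Converse for the ideal invertible hash).** *Let $R_0<R<C$ and $\gamma>1$. Take any spine lengths $v=v(n)$, any allocations of rate $R$, and any decoders making at most $n^\gamma$ evaluations of the hash and its inverse.*

1. *If $2\gamma\rho(R)<1$, then $P_e\to1$.*
2. *If $2\gamma\rho(R)\ge1$, then $P_e\ge n^{1-2\gamma\rho(R)-o(1)}$.*

The proof reduces decoding through a noise burst to connecting two unrelated spines. Regard each evaluation as an undirected edge between its input spine and its output spine.

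**Lemma 1.** *Let $S\in\mathbb F_2^v$ be uniform and independent of an ideal invertible hash. An algorithm that is given $S$ and makes at most $q\ge1$ evaluations connects $0$ to $S$ with probability at most $9q^22^{-v}$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* Fix $R'\in(R_0,R)$ and $\kappa>2\gamma$. Put $\theta=\rho(R')$ and $\phi=\phi_\theta$. Let $\varepsilon>0$ be small enough that

$$
2\gamma-\kappa+\varepsilon\kappa(1+2\theta)<-\varepsilon. \tag{5}
$$

By (4b), $d\tilde{\mathbb P}=2^{\theta\phi}d\mathbb P$ is a probability law for $(X,Y)$. Under it, $X$ given $Y$ has law $Q_\theta$, so $\phi$ has a finite mean $\mu$. This mean equals $D(\tilde{\mathbb P}\|\mathbb P)/\theta$. If it were zero, then $\phi=0$ almost surely. The posterior of $X$ would then be uniform on $2^{c-R'}$ points, giving $C=R'$. Hence $\mu>0$.

*Step 1: many windows can contain a burst.* Choose $d=\Theta(\log n)$ so that $N=\lfloor kd/R'\rfloor$ satisfies $\mu N=\kappa\log n+O(1)$. Form $\lfloor n/(kd)\rfloor$ disjoint windows of $d$ consecutive layers. The fraction of windows with more than $N$ symbols is at most $R'/R+o(1)$. Thus $J_0=\Omega(n/\log n)$ windows have at most $N$ symbols. Add symbols until each of these has exactly $N$; the decoder may ignore the additions.

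Call such a window *bad* if the sum of $\phi$ over its transmitted and received pairs is at least $H=(1-\varepsilon)\mu N$. These events are independent and have a common probability $p_*$. Under $\tilde{\mathbb P}$, the sum lies in $[H,(1+\varepsilon)\mu N]$ with probability tending to one. Hence, for large $n$,

$$
p_*\ge\tfrac12\,2^{-\theta(1+\varepsilon)\mu N}=\Omega\big(n^{-(1+\varepsilon)\theta\kappa}\big). \tag{6}
$$

*Step 2: a bad window is rarely decoded.* Fix one of these windows, with layers $t+1,\dots,t+d$. Let $\mathbf w$ be its $kd$ message bits and $\hat{\mathbf w}$ their estimate. Write $h(s_t,\mathbf w)$ for the result of the $d$ hash steps. The function

$$
\omega(y)=2^{E_0(\theta)}\Big(2^{-c}\sum_xW(y|x)^{1/(1+\theta)}\Big)^{1+\theta}
$$

is a probability density, and $\log(W(y|x)/\omega(y))=R'-(1+\theta)\phi(x,y)$. On a bad window, therefore,

$$
\prod\frac{W(y|x)}{\omega(y)}\le2^{NR'-(1+\theta)H}\le2^{kd-(1+\theta)H}. \tag{7}
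$$

Define a second experiment $\mathbb P_0$ by making two changes. The outputs in the window are drawn i.i.d. from $\omega$, independently of everything else. The layers after the window are encoded from an independent uniform spine $S$ in place of $s_{t+d}$.

For each fixed $\mathbf w$, the density of the real experiment with respect to $\mathbb P_0$ is $2^v\mathbf 1\{S=h(s_t,\mathbf w)\}$ times the product in (7). Averaging over the $2^{kd}$ values of $\mathbf w$ gives

$$
\mathbb P(\text{bad},\ \hat{\mathbf w}=\mathbf w)\le2^{v-(1+\theta)H}\,\mathbb P_0\big(h(s_t,\hat{\mathbf w})=S\big).
$$

Given $S$, an algorithm can simulate $\mathbb P_0$, run the decoder and compute $h(s_t,\hat{\mathbf w})$ with at most $n^\gamma+n/k$ evaluations. On the last event it has connected $0$ to $S$. Lemma 1, (5) and (6) now give, for large $n$,

$$
\mathbb P(\text{bad},\ \hat{\mathbf w}=\mathbf w)=O\big(n^{2\gamma-(1+\theta)(1-\varepsilon)\kappa}\big)\le p_*n^{-\varepsilon}. \tag{8}
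$$

Note that $v$ has cancelled.

*Step 3: combining windows.* Use $J=\min\{J_0,\lceil(\log n)/p_*\rceil\}$ of the windows. By independence and (8),

$$
P_e\ge1-e^{-Jp_*}-Jp_*n^{-\varepsilon},\qquad Jp_*\le\log n+1 .
$$

If $2\gamma\rho(R)<1$, choose the parameters so that $(1+\varepsilon)\theta\kappa<1$. Then $Jp_*\to\infty$ and $P_e\to1$. In all cases, $P_e\ge\frac13\min\{1,J_0p_*\}$ for large $n$. Since $(1+\varepsilon)\theta\kappa$ can be made arbitrarily close to $2\gamma\rho(R)$, (6) gives the second claim. ∎

*Remark 2.* Without inverse evaluations, some forward evaluation must return $S$ itself. This has probability at most $2q2^{-v}$. The same proof then gives the classical exponent, with $\rho$ in place of $2\rho$.

*Remark 3.* Adaptive stopping does not avoid the first claim. Suppose $2\gamma\rho(R)<1$, the mean number of symbols is at most $n/R$, and all decoding attempts together use at most $n^\gamma$ evaluations. Choose $R''\in(R_0,R)$ with $2\gamma\rho(R'')<1$. The receiver stops within $n/R''$ symbols with probability at least $1-R''/R$. By Theorem 1, the probability that it does so correctly tends to zero. Thus $P_e$ stays bounded away from zero.

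## IV. Transmission Scheme Design

### A. Problem Formulation

We add a computational constraint to the design problem of [1].

**Problem 1.** For a given hash family, find the infimum $\Gamma(R)$ of all $\gamma>1$ for which some spine lengths, allocations of rate $R$, and decoders with budget $n^\gamma$ achieve $P_e\to0$.

We say that $R$ is achievable in *almost linear time* if $\Gamma(R)=1$. For the ideal invertible hash, Theorem 1 gives $\Gamma(R)\ge\max\{1,1/(2\rho(R))\}$.

### B. Periodic Tail Transmission

From now on, assume

$$
v/\log n\to\infty,\qquad v=o(\log n\,\log\log n). \tag{9}
$$

The first condition makes hash collisions negligible. The second gives $v/\log v=o(\log n)$. Set

$$
A=\Big\lceil2^{\sqrt{(v/\log v)\log n}}\Big\rceil,\qquad P=A^2 .
$$

Then $A$ and $P$ are $n^{o(1)}$, while $A$ eventually exceeds $2^{Kv/\log v}$ for every constant $K$.

The *anchors* are the layers $0,P,2P,\dots$ up to $n/k$, with the last of these replaced by $n/k$. Consecutive anchors bound a *block* of $P'$ segments, where $P\le P'<2P$.

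**Algorithm 1: Periodic tail transmission (PTT).**

1. Send the first $A$ symbols of every anchor except layer $0$.
2. Send the remaining symbols $x_{i,j}$ in increasing order of $j-\{i\sqrt2\}$, where braces denote the fractional part.

Step 1 uses $o(n)$ symbols, and Step 2 is a form of uniform puncturing. Neither depends on the channel or on a target rate.

By *PTT at rate $R$* we mean the moment when Step 2 has sent all symbols with $j-\{i\sqrt2\}\le k/R$. Each non-anchor layer then has $\ell_i=\lfloor k/R+\{i\sqrt2\}\rfloor$ symbols. The multiples of $\sqrt2$ are equidistributed modulo one, uniformly over arcs. Therefore any $d$ consecutive non-anchor layers contain

$$
N=kd/R+o(d) \tag{10}
$$

symbols, uniformly in their position. In particular, the allocation has rate $R$.

**Lemma 2.** *For either hash family, all anchor spines can be recovered from the symbols of Step 1 in $n^{1+o(1)}$ operations, with failure probability $2^{-\Omega(v)}$.*

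*Proof.* See Appendix B. ∎

## V. Two-Way Decoding with Memory

**Theorem 2 (Achievability for the ideal invertible hash).** *Assume (9), and let $R_0<R<C$, $\gamma>1$ and $\varepsilon>0$. For PTT at rate $R$, there is a decoder with budget $n^\gamma$ such that, for large $n$,*

$$
P_e\le n^{1-\gamma\min\{1,\,2\rho(R)\}+\varepsilon}.
$$

*Consequently, $\Gamma(R)=\max\{1,1/(2\rho(R))\}$.*

**Theorem 3 (Achievability for the affine hash).** *Under the same assumptions, the affine hash admits a decoder with budget $n^\gamma$ such that, for large $n$,*

$$
P_e\le n^{1-\gamma\min\{1,\,2\rho^*(R)\}+\varepsilon}.
$$

*Consequently, $\Gamma(R)\le\max\{1,1/(2\rho^*(R))\}$.*

We prove both theorems together. The notation $F\lesssim F'$ means $F\le n^{o(1)}F'$, uniformly over blocks, layers and search levels. It absorbs every fixed power of $P$.

### A. Decoding Process

Fix a bias $R'\in(R,C)$. Let $\theta_1=\rho(R')$, and let $\theta_2\in(0,\theta_1)$ attain $E_r(R')$.

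Number the layers of a block $0,\dots,P'$. The forward tree is rooted at the left anchor, and its nodes are sequences of segments. The backward tree is rooted at the right anchor and uses the inverse hash. Both trees enter only the layers $1,\dots,P'-1$. We describe the forward search; the backward search is its mirror image.

The *string* from a node in layer $s$ to a descendant in layer $t$ consists of that path's symbols in layers $s+1,\dots,t$. For such a string, let $\phi^{(r)}_{s,t}$ be the sum of $\phi_{\theta_r}$ against the received symbols, for $r=1,2$. Its *height* is

$$
\Phi_{s,t}=\min_{s\le u\le t}\big(\phi^{(1)}_{s,u}+\phi^{(2)}_{u,t}\big).
$$

The first score suits the onset of a noise burst, and the second suits its continuation. A switch point for a whole string induces one on each part, so

$$
\Phi_{s,t}\ge\Phi_{s,u}+\Phi_{u,t}\qquad(s\le u\le t). \tag{11}
$$

For a uniformly random string with $d$ layers and $N$ symbols, (4a) and Markov's inequality give

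$$
\mathbb P(\Phi\le z)\le(d+1)\,2^{z-R'N} \tag{12}
$$

for every real $z$ and every received sequence.

A search has a *level* $b\in\{1,\dots,b_{\max}\}$, where $b_{\max}=\lceil\gamma\log n\rceil$. A node in layer $t$ is *low* if its path has $\Phi_{s,t}\le b$ for all $0\le s<t$. Otherwise it is *high*. The look-ahead depth is

$$
D=0\quad\text{(ideal hash)},\qquad D=\Big\lfloor\frac{bR}{k(c-R)}\Big\rfloor\quad\text{(affine hash)}.
$$

**Algorithm 2: One-way search at level $b$.** The root is *live*. Process each live node once, in order of depth, as follows.

1. Generate its $2^k$ children. The low ones become live.
2. For each high child $w'$ and each $1\le d\le D$, generate every descendant $w''$ that is $d$ layers below $w'$ and whose string from $w'$ has height at most $0$. The low ones become live.

Step 2 crosses a short run of high layers without enumerating the nodes inside it. It is present only for the affine hash, where it is implemented with stored tables.

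Fix the layer of $w'$ and a length $d\le D$, spanning $N$ symbols. By (10), $(c-R')N\le b+o(\log n)$. For each switch point, height at most $0$ means that a product of probabilities $Q_{\theta_1}$ and $Q_{\theta_2}$ is at least $2^{-(c-R')N}$. Every prefix then satisfies the same inequality, and at most $2^{(c-R')N}$ prefixes of each length do so. Depth-first enumeration therefore lists all strings $\mathbf z$ of height at most $0$ in $\lesssim2^b$ operations.

If $w'$ has spine $s$, its extension by the segments $\mathbf m$ produces the string $F\mathbf m+\mathbf z_0(s)$. The binary matrix $F$ does not depend on $s$. Choose a matrix $L$ whose kernel is the image of $F$, and sort the listed strings by the syndrome $L\mathbf z$. To perform Step 2, retrieve the strings with syndrome $L\mathbf z_0(s)$ and list the solutions of $F\mathbf m=\mathbf z+\mathbf z_0(s)$ for each. Every retrieved string gives at least one solution.

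Thus all tables of a search cost $\lesssim2^b$ operations. After that, Step 2 costs $\lesssim1$ per call and per generated node.

Put $T=\lfloor v/(4k)\rfloor$ and $T_1=\lfloor T/4\rfloor$. By (9), both $b_{\max}$ and $D$ are $o(T)$.

**Algorithm 3: Two-way decoding.**

1. Recover the anchors by Lemma 2.
2. In each block, for $b=1,\dots,b_{\max}$, run both searches and try to join them. Stop at the first successful join.
   - *Ideal hash.* By sorting, look for a generated forward node and a generated backward node with the same layer and spine. If they exist, output the combined path.
   - *Affine hash.* Take a deepest live node of each search and delete its last $T_1$ steps, or all its steps if it has fewer. This gives a prefix and a suffix of the block. If at most $T$ segments remain between them, solve the linear equations that connect their spines and output the result.
3. Declare failure if a block is not joined or the budget is exhausted.

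### B. Complexity and Error Analysis

We analyze searches started from the true anchors. They are the actual searches unless the recovery in Lemma 2 fails. Let $\mathcal F$ be generated by the message and the transmitted and received symbols.

A node is *true* if all its segments are the transmitted ones. A *wrong path* is a sequence of forward steps, or of backward steps, that starts at a true spine and whose first segment is not the transmitted one.

**Lemma 3.** *For large $n$, the following hold conditionally on $\mathcal F$ for each wrong path of at most $T$ steps. It ends in the true spine of its last layer with probability at most $2^{-v/2}$. If it enters no anchor layer, its string is within total variation distance $2^{-v/2}$ of uniform.*

*Proof.* See Appendix C. ∎

**Lemma 4.** *There is an event $\mathcal A$ of probability $1-2^{-\Omega(v)}$ on which:*

*(a) no wrong path of at most $T$ steps ends in the true spine of its last layer;*

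*(b) in every search, each live node is at most $T_1$ steps below its last true ancestor.*

*Moreover, the cost $Z_b$ of both searches and the join, for one block at level $b$, satisfies $\mathbb E[Z_b\mathbf 1_{\mathcal A}\mid\mathcal F]\lesssim2^b$.*

*Proof.* See Appendix D. ∎

**Lemma 5.** *Let $a=\theta_1$ for the ideal hash and $a=\theta_1+E_r(R')/(c-R)$ for the affine hash. For $1\le f\le P'-1-D$, the probability that the true nodes in layers $f$ and $f+D$ are both high is $\lesssim2^{-ab}$. The mirror statement holds for the backward search.*

*Proof.* See Appendix E. ∎

*Proof of Theorems 2 and 3.*

*Step 1: every join is correct on $\mathcal A$.* For the ideal hash, each generated node is within $T_1+1$ steps of a true ancestor. A combined path therefore agrees with the message outside a window of at most $2T_1+2\le T$ layers, and it leaves this window at the true spine. By (a), it is the true path.

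For the affine hash, the prefix and suffix are true by (b). The true missing segments solve the equations, and (a) excludes every other solution.

*Step 2: how far a search gets.* Fix a block and a level. Call a layer $t$ *blocked* if the true nodes in layers $t,\dots,\min\{t+D,P'-1\}$ are all high. Let $f$ be the first blocked layer, with $f=P'$ if there is none. The true node in layer $f-1$ is low, since otherwise that layer would be blocked too.

We claim that every low true node before layer $f$ is live. Suppose a live true node has a high true child in a layer $u<f$. Since $u$ is not blocked, the next low true node lies in a layer $t\le u+D$. For some $s$ we have $\Phi_{s,u}>b$, whereas $\Phi_{s,t}\le b$. By (11), $\Phi_{u,t}<0$, so Step 2 of Algorithm 2 generates that node. The claim follows by induction.

Define $g$ in the same way for the backward search, with $g=0$ if no layer is blocked. The true node in layer $g+1$ is live in that search.

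The join succeeds on $\mathcal A$ whenever

$$
g-f\le2D. \tag{13}
$$

For the ideal hash, the forward search generates the true nodes up to layer $\min\{f,P'-1\}$, and the backward search generates them down to layer $\max\{g,1\}$. These ranges meet when $g\le f$. For the affine hash, at most $2D+2+2T_1\le T$ segments remain between the prefix and the suffix.

*Step 3: failure requires two independent bursts.* If (13) fails, then $1\le f\le f+D<g-D\le g\le P'-1$. Layers $f$ and $f+D$ are high for the forward search, an event determined by the pairs in layers at most $f+D$. Layers $g$ and $g-D$ are high for the backward search, an event determined by the pairs in layers at least $g-D$. For fixed $f$ and $g$, these events are independent. Lemma 5 and a union bound over $f$ and $g$ give

$$
\mathbb P\big(\text{(13) fails at level }b\big)\lesssim2^{-2ab}. \tag{14}
$$

*Step 4: total cost.* Put $\tau=\min\{1,2a\}$, and let $Z$ be the cost of Step 2 of Algorithm 3 without the budget. On $\mathcal A$, a level $b\ge2$ is run only if (13) failed at level $b-1$. That event belongs to $\mathcal F$. Subadditivity of $z\mapsto z^\tau$, conditional Jensen, Lemma 4 and (14) give

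$$
\mathbb E[Z^\tau\mathbf 1_{\mathcal A}]\lesssim n\sum_{b\le b_{\max}}2^{\tau b}\,2^{-2a(b-1)}\lesssim n .
$$

Hence $\mathbb P(\mathcal A,\ Z>n^\gamma/2)\lesssim n^{1-\tau\gamma}$. Anchor recovery uses fewer than $n^\gamma/2$ operations for large $n$. By (14), the probability that (13) fails at level $b_{\max}$ in some block is $\lesssim n^{1-2a\gamma}$. The remaining failure events have probability $2^{-\Omega(v)}$, which is smaller than every power of $1/n$. Therefore $P_e\lesssim n^{1-\tau\gamma}$.

As $R'\downarrow R$, the exponent $a$ tends to $\rho(R)$ for the ideal hash and to $\rho^*(R)$ for the affine hash. This proves both error bounds and both upper bounds on $\Gamma$. Theorem 1 supplies the equality in Theorem 2. ∎

## VI. Numerical Results

Let $R_1=2E_0(1/2)$, and let $R_2$ solve $\rho^*(R_2)=1/2$. Then

$$
R_0<R_1<R_2<C .
$$

With the ideal invertible hash, almost linear time is achievable exactly up to $R_1$. With the affine hash, it is achievable at least up to $R_2$. Lower rates are covered by ignoring symbols. Table I evaluates these formulas for three of the BSCs considered in [1]. The entries are asymptotic thresholds and involve no simulation.

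**Table I. Rate thresholds on the BSC, in bits per symbol**

| Crossover $p$ | $R_0$ | $R_1$ | $R_2$ | $C$ |
|---|---|---|---|---|
| 0.05 | 0.478 | 0.579 | 0.587 | 0.714 |
| 0.01 | 0.738 | 0.831 | 0.842 | 0.919 |
| 0.001 | 0.912 | 0.960 | 0.966 | 0.989 |

As $p\to1/2$, we have $E_0(\theta)\sim C\theta/(1+\theta)$ [7]. Thus $R_0/C\to1/2$ and $R_1/C\to2/3$. At low noise, the three thresholds differ in order of magnitude.

**Corollary 1.** *On the BSC, as $p\to0$,*

$$
1-R_0=p^{1/2+o(1)},\qquad1-R_1=p^{2/3+o(1)},\qquad1-R_2=p^{4/5+o(1)} .
$$

*Proof.* For fixed $\theta>0$, we have $E_0(\theta)=\theta-\Theta(p^{1/(1+\theta)})$. This gives the first two statements. Now take $1-R=p^\lambda$ with $1/2<\lambda<1$. Then

$$
\frac{E_0(\theta)-\theta R}{1-R}=\theta-\Theta\big(p^{1/(1+\theta)-\lambda}\big).
$$

This tends to $\theta$ if $\theta<1/\lambda-1$, and to $-\infty$ if $\theta>1/\lambda-1$. Since also $E_r(R)/(1-R)\le\rho(R)$, both terms of $\rho^*(R)$ tend to $1/\lambda-1$. The limit of their sum crosses $1/2$ at $\lambda=4/5$. ∎

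## VII. Conclusions

For an ideal invertible hash, we solved the joint transmission-decoding problem at the level of polynomial exponents. Tail transmission at a vanishing fraction of the spines, followed by two-way search, raises the rate achievable in almost linear time from $E_0(1)$ to $2E_0(1/2)$. No allocation, spine length or decoder does better. An affine hash exceeds this limit, so idealizing the hash has a provable computational cost.

The results are asymptotic. The $n^{o(1)}$ factors from anchor recovery are large, and we claim no gain at the short lengths simulated in [1]. We also have no converse for the affine hash. Whether its threshold is strictly below capacity on the BSC remains open.

## Appendix A: Proof of Lemma 1

The bound is trivial if $q>2^{v-1}$. Otherwise, start with the vertices $0$ and $S$, which coincide with probability $2^{-v}$. Ignore evaluations whose answers are already known.

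Two components can merge only if a new answer is a vertex that is already present. There are at most $2q+2$ such vertices, and a new answer is uniform on at least $2^v-q\ge2^{v-1}$ values. The probability of connecting $0$ to $S$ is therefore at most

$$
2^{-v}+q(2q+2)2^{1-v}\le9q^22^{-v}. \qquad\blacksquare
$$

## Appendix B: Proof of Lemma 2

We use the following result [16]. Fix $\nu<1/2$. Suppose we receive samples $(\mathbf a_j,\mathbf a_j\cdot s+e_j)$, where the $\mathbf a_j\in\mathbb F_2^v$ are uniform, the $e_j$ are Bernoulli$(\nu)$, and all are independent. Then any $s\in\mathbb F_2^v$ can be found with probability at least $2/3$, using $2^{O(v/\log v)}$ samples and operations. A majority vote over $O(v)$ runs lowers the failure probability to $2^{-v}$ within the same bound.

Since $C>0$, the posterior of $X$ is not almost surely uniform. Hence there is a nonzero $\xi\in\mathbb F_2^c$ for which $\mathbb E[(-1)^{\xi\cdot X}\mid Y]$ is not almost surely zero. The best estimate $\psi(Y)$ of $\xi\cdot X$ then has error probability $\nu<1/2$. At an anchor $i$,

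$$
\psi(y_{i,j})+\xi\cdot u_{i,j}=(G_j^{\mathsf T}\xi)\cdot s_i+e_j,\qquad e_j=\psi(y_{i,j})+\xi\cdot x_{i,j}.
$$

The vectors $G_j^{\mathsf T}\xi$ are i.i.d. uniform and independent of $s_i$. Because of the dither, the $e_j$ are i.i.d. Bernoulli$(\nu)$ and independent of both. For large $n$, the $A$ samples suffice, and each anchor takes $n^{o(1)}$ operations. The total failure probability is at most $n2^{-v}$. ∎

## Appendix C: Proof of Lemma 3

Conditioning on $\mathcal F$ fixes the message and leaves the law of the hash and RNG unchanged. Let $\sigma_1,\dots,\sigma_d$ be the differences between the path's spines and the true spines. The path's string equals the true string plus the vectors $G_j\sigma_i$.

*Affine hash.* Let $\delta_1\ne0,\delta_2,\dots,\delta_d$ be the segment differences. For forward and backward paths respectively,

$$
\sigma_i=\beta\sum_{l\le i}\alpha^{i-l}\delta_l,\qquad
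\sigma_i=\beta\sum_{l\le i}\alpha^{-(i-l+1)}\delta_l .
$$

A nonempty sum of the $\sigma_i$ is thus $\beta$ times a polynomial in $\alpha$ or $\alpha^{-1}$, of degree at most $T$ and with leading coefficient $\delta_1$. The $\sigma_i$ are therefore linearly independent over $\mathbb F_2$, except with probability at most

$$
2^{-v}+\frac{2^TT}{2^v-1}\le2^{-v/2}.
$$

When they are independent, $\sigma_d\ne0$ and the vectors $G_j\sigma_i$ are i.i.d. uniform.

*Ideal hash.* Reveal the true spines and then the spines of the wrong path, one evaluation at a time. While all spines seen are distinct, each evaluation is new. For the first wrong step, this holds because its segment differs from the true one. The answers can thus be coupled with i.i.d. uniform vectors, and are all distinct, except with probability $O(n^22^{-v})$.

A non-anchor layer uses only $G_1,\dots,G_\ell$, where $\ell\le k/R+1$. These matrices jointly have full row rank except with probability $O(2^{-v})$. In that case, i.i.d. uniform differences give a uniform string. By (9), the total exceptional probability is at most $2^{-v/2}$. ∎

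## Appendix D: Proof of Lemma 4

By (10), (12) and $R'>R$, there are constants $K,\eta>0$ such that a uniform string on $d$ non-anchor layers satisfies

$$
2^{kd}\,\mathbb P(\Phi\le z)\le K2^{z-\eta d}. \tag{15}
$$

Let $\mathcal A$ be the event that (a) holds and that no wrong path with $T_1<d\le T$ steps, entering no anchor layer, has height at most $b_{\max}$. Lemma 3, (15) and (9) give

$$
\mathbb P(\mathcal A^c)\le O(n)\big(2^{b_{\max}-\eta T_1}+2^{kT-v/2}\big)=2^{-\Omega(v)}.
$$

We prove (b) by induction. A node generated from a live node satisfying (b) is at most $T_1+1+D\le T$ steps below its last true ancestor. If it is low and not true, its wrong path has height at most $b$. On $\mathcal A$, that path has at most $T_1$ steps.

Up to a factor $n^{o(1)}$, the cost is at most $2^b$, plus the number of live nodes, plus the number of pairs $(w',w'')$ produced by Step 2 of Algorithm 2. True live nodes and pairs with $w''$ true number $O(P^2)$.

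To count the others, fix the last true ancestor $w_0$ and, for pairs, the layer of $w'$. There are $O(P^2)$ choices. On $\mathcal A$, only wrong paths of at most $T$ steps occur. By Lemma 3, treating each of their strings as uniform changes a conditional expected count by at most $2^{kT+1-v/2}\le1$. Three cases remain.

1. *Live nodes.* The wrong path has height at most $b$. Summing (15) over $d$ gives $O(2^b)$.
2. *Pairs with $w'$ not true.* The path has three parts on disjoint layers. The part from $w_0$ to the live parent of $w'$ is empty or has height at most $b$. The step to $w'$ is unrestricted. The part from $w'$ to $w''$ has height at most $0$. Applying (15) to the first and third parts gives $O(2^b)\cdot2^k\cdot O(1)$.
3. *Pairs with $w'$ true.* Then $w_0$ lies between $w'$ and $w''$. The string from $w'$ to $w_0$ has at most $D$ layers, and each symbol scores at least $R'-c$. Its height is therefore at least $-b-o(\log n)$. By (11), the wrong path has height at most $b+o(\log n)$, and (15) gives a count $\lesssim2^b$.

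These bounds hold for every value of the conditioning variables, which proves the lemma. ∎

## Appendix E: Proof of Lemma 5

All sums below are along the true path. By (4b),

$$
\mathbb E\,2^{\theta_1\phi_{\theta_1}}=1,\qquad\mathbb E\,2^{\theta_2\phi_{\theta_2}}=2^{-E_r(R')}.
$$

If layer $f$ is high, then $\phi^{(1)}_{s,f}\ge\Phi_{s,f}>b$ for some $s<f$. For each $s$, this has probability at most $2^{-\theta_1b}$. A union bound settles the ideal case.

In the affine case, we also have $\Phi_{s',f+D}>b$ for some $s'<f+D$.

Suppose first that $s'\ge f$. Then $\phi^{(1)}_{s,f}$ and $\phi^{(1)}_{s',f+D}$ both exceed $b$ and involve disjoint layers. Summed over $s$ and $s'$, this has probability $\lesssim2^{-2\theta_1b}$. That suffices, because $E_r(R')/(c-R)\le\theta_1$ and hence $a\le2\theta_1$.

Suppose next that $s'<f$, and put $V=\phi^{(2)}_{f,f+D}$. Switching scores at layer $f$ shows that $\phi^{(1)}_{s',f}+V>b$. Let $r\in\{s,s'\}$ maximize $U=\phi^{(1)}_{r,f}$. Then $U>b$ and $U+V>b$, so

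$$
\theta_1U+\theta_2V=(\theta_1-\theta_2)U+\theta_2(U+V)>\theta_1b .
$$

For each fixed $r$, the sums $U$ and $V$ are independent. Markov's inequality bounds the probability of the last event by $2^{-\theta_1b-E_r(R')N}$, where $N$ counts the symbols in layers $f+1,\dots,f+D$. By (10), $N\ge b/(c-R)-o(\log n)$. Summing over $r$ completes the proof. The backward case is identical with the layers reversed. ∎

## References

[1] A. Li, S. Wu, J. Jiao, N. Zhang, and Q. Zhang, "New upper bounds on the error probability under ML decoding for Spinal codes and the joint transmission-decoding system design," arXiv:2101.07953, 2021.

[2] J. Perry, P. A. Iannucci, K. E. Fleming, H. Balakrishnan, and D. Shah, "Spinal codes," in *Proc. ACM SIGCOMM*, 2012.

[3] H. Balakrishnan, P. Iannucci, J. Perry, and D. Shah, "De-randomizing Shannon: The design and analysis of a capacity-achieving rateless code," arXiv:1206.0418, 2012.

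[4] A. Li, X. Chen, S. Wu, G. C. F. Lee, and S. Sun, "Unified upper bounds on the ML decoding error probability of Spinal codes over fading channels," arXiv:2407.03741, 2024.

[5] I. M. Jacobs and E. R. Berlekamp, "A lower bound to the distribution of computation for sequential decoding," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[6] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[7] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[8] B. T. Bacinoglu, "The optimization of random tree codes for limited computational resources," arXiv:2501.12834, 2025.

[9] S. Kallel and K. Li, "Bidirectional sequential decoding," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[10] O. Shalvi, N. Sommer, and M. Feder, "Signal codes," arXiv:0806.4773, 2008.

[11] W. Yang, Y. Li, X. Yu, and Y. Sun, "Two-way spinal codes," in *Proc. IEEE ISIT*, 2016.

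[12] D. D. Falconer, "A hybrid coding scheme for discrete memoryless channels," *Bell Syst. Tech. J.*, vol. 48, 1969.

[13] E. Arıkan, "On the origin of polar coding," arXiv:1511.04838, 2015.

[14] I. Dumer, "Two decoding algorithms for linear codes," *Probl. Inf. Transm.*, vol. 25, 1989.

[15] N. Gassner, J. Lieb, A. Mazumder, and M. Schaller, "Information-set decoding for convolutional codes," arXiv:2408.07621, 2024.

[16] A. Blum, A. Kalai, and H. Wasserman, "Noise-tolerant learning, the parity problem, and the statistical query model," *J. ACM*, vol. 50, 2003.

[17] J. L. Carter and M. N. Wegman, "Universal classes of hash functions," *J. Comput. Syst. Sci.*, vol. 18, 1979.

[18] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[19] G. Bertoni, J. Daemen, M. Peeters, and G. Van Assche, "Sponge functions," in *ECRYPT Hash Workshop*, 2007.
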